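# Excess of Rare Defectors in the Snowdrift Game on High-Degree Ring Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular ring network of high degree is commonly expected to behave like a well-mixed population, where the snowdrift game with cost-to-benefit ratio $r$ supports a fraction $r$ of defectors. We show that this prediction has a non-vanishing relative error in a regime where defectors are rare. We consider Fermi imitation with accumulated payoffs at any fixed positive intensity of selection. We let $r\to0$ and take the degree $z$ between $r^{-1-\varepsilon}$ and $r^{-2+\varepsilon}$, with $zr$ not too close to an integer. Players start independently at the well-mixed equilibrium and are followed for a time that is a small power of $1/r$. On a random regular network, the mean frequency of defectors stays at $(1+o(1))r$. On a ring of the same degree and any size $N\ge 2z$, it lies between $(1+c)r$ and $(4/3+o(1))r$, outside a set of times that is negligible on the logarithmic scale. Here $c>0$ is an absolute constant. Striped initial states on suitable rings come arbitrarily close to $4/3$. The proof rests on a hidden quadratic energy of the dynamics.

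## 1. Introduction

The snowdrift game (SG) is a standard model for the coexistence of cooperators and defectors. In a well-mixed population, the frequency of cooperators settles at $1-r$, where $r$ is the cost-to-benefit ratio. Simulations show that population structure can move this frequency in either direction [1,2]. To predict such effects, Wang, Li and Wang [4] extended approximate master equations [3] to dynamical approximate master equations (DAMEs), in which the network enters only through its degree distribution. They tested DAMEs on regular ring networks, observed that the SG equilibrium approaches $1-r$ as the degree $z$ grows, and concluded that rings of high degree resemble well-mixed populations. This raises a question. Once every player has many neighbors of both types, does the wiring still affect how many defectors there are?

Earlier work gives reason to think it may. Hernández-García and López [5] found, by simulation and mean-field analysis, that particles competing within a sharp range form clusters and exceed their homogeneous density. Aydogmus [6] showed that nonlocal payoffs can destabilize the mixed equilibrium of a deterministic Hawk–Dove model. The rigorous stochastic results that we know concern other regimes, such as weak selection on lattices [8] or survival and spread under nonlocal competition [9]. Hwang, Katsoulakis and Rey-Bellet [7] derived deterministic limits of long-range games with Lipschitz rates. In those limits, a uniform initial state remains uniform on bounded time intervals.

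In this paper, we answer the question for the stochastic Fermi process when $r$ is small and $1/r\ll z\ll 1/r^2$, over a time horizon that grows as $r\to0$. Started at the well-mixed equilibrium, a random regular network stays there. A ring leaves it in bounded time, driven by sampling noise alone, and gains a fixed percentage of extra defectors. We prove this by finding an approximate Lyapunov function of the *history of reproducing defectors*. It is related to the quadratic functionals of competition theory [10,11] and to the Motzkin–Straus program [12]. Its use to prove instability follows an idea of Chetaev [13].

## 2. The snowdrift game on regular networks

We use the model of [4] in continuous time. The payoffs are $T=\beta$, $R=\beta-1/2$, $S=\beta-1$ and $P=0$, with $r=1/(2\beta-1)$. Each of the $N$ nodes accumulates payoffs from its $z$ neighbors. At rate one, a node $x$ picks a uniform neighbor $x'$ and copies it with probability $1/(1+e^{\alpha(\pi_x-\pi_{x'})})$.

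Let $m_x$ be the number of defector neighbors of $x$, and put $\kappa=zr$. For a defector $x$ and a cooperator $x'$,
$$\pi_x-\pi_{x'}=\frac{\kappa-m_x+r(m_{x'}-m_x)}{2r}.\tag{1}$$

On the *ring*, $z=2n$ and each node of $\mathbb Z/N\mathbb Z$ is joined to the $n$ nearest nodes on either side. The *random regular network* is the configuration model with all degrees $z$.

Fix $\alpha>0$ and $0<\varepsilon<1/2$. Throughout, $r\to0$ and
$$r^{-1-\varepsilon}\le z\le r^{-2+\varepsilon},\qquad \operatorname{dist}(\kappa,\mathbb Z)\ge r^{\varepsilon/2},\qquad N\ge2z.\tag{2}$$
The middle condition excludes near-ties, and removes a vanishing fraction of the degrees. The time horizon is $H=r^{-\varepsilon/50}$. All $o(1)$ terms are uniform in $z$, $N$ and $t\le H$.

In the *equilibrium start*, nodes defect independently with probability $r$. As in [4], $\rho(t)$ is the fraction of cooperators, and $C_{z,m}$ and $D_{z,m}$ are the fractions of nodes that cooperate or defect and have $m$ defector neighbors. Define
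$$f(t)=\frac{\mathbb E[1-\rho(t)]}{r},\qquad 
\Delta(t)=\mathbb E\sum_m\Big|\frac m\kappa-1\Big|\Big(C_{z,m}(t)+\frac{D_{z,m}(t)}r\Big).$$
The equilibrium start has $f(0)=1$ and $\Delta(0)=o(1)$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold on the ring, under (2), for all sufficiently small $r$.*

*(a) From the equilibrium start, $\Delta(t)\ge c\min(t,1)^2-o(1)$ for all $t\le H$.*

*(b) Fix $\theta\in(0,c)$. From the equilibrium start,*
$$1+c\le f(t)\le \tfrac43+3\theta$$
*for all $t\in[1,H]$ outside a set $\mathcal B$ with $\int_{\mathcal B}dt/t\le1/\theta$.*

*(c) Fix $\theta>0$. There is $C_\theta$ such that, if $C_\theta z\le N\le z^4$, a striped initial distribution gives $|f(t)-4/3|\le\theta$ for all $t\le H$.*

The exceptional set in (b) has bounded logarithmic length, while that of $[1,H]$ tends to infinity.

**Theorem 2.** *On the random regular network, under (2) and from the equilibrium start, $f(t)=1+o(1)$ for all $t\le H$.*

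The two networks have the same degree distribution. Hence, at the times in Theorem 1(b), DAMEs and every other method based on that distribution miss the mean frequency of defectors by at least $(c/2-o(1))r$ on one of them.

## 3. An energy for the evolutionary dynamics

This section concerns the ring. Let $J$ be its adjacency matrix divided by $z$. Write $\langle\varphi,\psi\rangle=N^{-1}\sum_x\varphi_x\psi_x$ and $\langle\psi\rangle=\langle1,\psi\rangle$. Products of vectors are entrywise, and $\psi_\pm=\max(\pm\psi,0)$. Set
$$\sigma=\kappa^{-1/2},\qquad L=(\log r)^2,\qquad \omega=r^{\varepsilon/10}.$$
By (2), we have $r\le\sigma^2$, $\omega H^4\to0$, and $L^j\sigma^{1/4}=o(\omega)$ for every fixed $j$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $r$. The quantities whose expectations we take are bounded by powers of $1/r$, so such failures are negligible.

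We may assume $N\le z^4$. Indeed, an update reads only strategies within distance $z$. The expected number of time-ordered chains of $z^2$ such updates that reach a given node by time $H$ is at most $((2z+1)H)^{z^2}/(z^2)!\le2^{-z^2}$. Thus, for the equilibrium start, $f$ and $\Delta$ are the same for all $N\ge z^4$ up to $o(1)$.

**Step 1: Pass to a threshold process.**

In the *threshold process*, a defector $x$ with $m_x<\kappa$ is always copied when chosen and never copies a cooperator. A defector with $m_x>\kappa$ is never copied and always copies the cooperator it chooses. We analyze this process, and show in Step 3 that it agrees with the Fermi process w.o.p.

Let $v_x=1/r$ at defectors and $v_x=0$ at cooperators, so that $f=\mathbb E\langle v\rangle$. Put
$$y=Jv-1=m/\kappa-1,\qquad a=\mathbf 1_{\{y<0\}}.$$
Call a defector *active* if $a_x=1$. The neighbors of any node form two cliques, and a clique containing an active defector has at most $\kappa+1$ defectors. Therefore
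$$J(av)\le3.\tag{3}$$

A cooperator at $x$ changes strategy at rate $rJ(av)_x$, and a defector at rate $(1-a_x)(1-r(Jv)_x)$. Hence
$$dv=[J(av)-(1-a)v+b]\,dt+dM,\tag{4}$$
where $M$ is a martingale with $M(0)=0$, and $b=rv[(1-a)Jv-J(av)]$ satisfies $|b|\le rv\,Jv$.

**Step 2: Record the history of active defectors.**

Let $w_0\ge0$ be bounded by a constant, with $Jw_0\le1$. Take independent initial strategies with $\mathbb Ev(0)=(I+J)w_0$. The equilibrium start is $w_0\equiv1/2$. Constants denoted by $C$ depend only on the bound for $w_0$.

Define
$$\dot w=av-w,\qquad w(0)=w_0.$$
Then $0\le w\le1/r$, and $Jw\le3$ by (3). Write
$$v=(I+J)w+Z,\qquad \xi=Z(0),\qquad Y=Z-\xi.$$
The entries of $\xi$ are independent and centered. By (4), $dZ=(b-Z)\,dt+dM$, so
$$Y(t)=(e^{-t}-1)\xi+M(t)+\int_0^te^{t'-t}\big(b(t')-M(t')\big)\,dt'.\tag{5}$$
We will also use the pointwise inequality
$$\dot w\le v-w=Jw+Z.\tag{6}$$

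**Step 3: Bound the noise.**

Put $\gamma=\sqrt\sigma$ and
$$\|\varphi\|=\max_x|\varphi_x|+\gamma^{-1/2}\max_{|x-x'|\le2\gamma z}|\varphi_x-\varphi_{x'}|.$$
This norm is submultiplicative and shift invariant. It does not increase when $\varphi$ is replaced by $|\varphi|$ or $\varphi_\pm$.

**Lemma 3.** *W.o.p., for all $t\le H$ and all $\varphi$ simultaneously,*
$$|\langle\varphi,\xi\rangle|\le CL\sigma^{1/4}\|\varphi\|,\qquad|\langle\varphi,Y(t)\rangle|\le CL\sigma^{1/4}(t+\sigma)\|\varphi\|,$$
$$\|y\|+\|Jw\|+\|J\dot w\|\le CL(1+t).$$
*For the equilibrium start, also $\|J\xi\|\le CL\sigma$ and $\|y\|\le CL(t+\sigma)$.*

*Proof.* By (3), changes to defection can be obtained by thinning independent Poisson processes of rate $3r$. Changes to cooperation can be obtained by thinning independent clocks of rate one. Let $rG_x(t)$ count the points of the first process at $x$ by time $t$, plus one if $x$ initially defects and its clock has rung. The $G_x(t)$ are independent over $x$, and
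$$|v(t)-v(0)|\le G(t),\qquad \mathbb EG_x(t)\le Ct.\tag{7}$$

W.o.p., for $\lambda\in\{2\gamma,1\}$, every arc $\mathcal I$ of at most $\lambda z$ nodes, and every $t\le H$,
$$\Big|\sum_{\mathcal I}\xi\Big|\le L\sigma\sqrt\lambda\,z,\qquad\sum_{\mathcal I}G(t)\le CL\lambda(t+\sigma)z.\tag{8}$$
To see this, apply Chernoff bounds at the times $2^j\sigma$. Since $\lambda\kappa\sigma\ge1$, each bound fails with probability at most $2e^{-L/C}$, and there are polynomially many of them.

The value $z(J\psi)_x$ is a sum over two arcs. Moving $x$ by at most $2\gamma z$ changes it by four sums over arcs of at most $2\gamma z$ nodes. Thus (8) gives $\|J\xi\|\le CL\sigma$ and $\|J(v(t)-v(0))\|\le CL(t+\sigma)$. Since $v$, $w$ and $|\dot w|$ are at most $C+\xi+G(t)$, all the stated norm bounds follow.

Now partition the ring into arcs, called cells, of between $\gamma z$ and $2\gamma z$ nodes. Comparing $\varphi$ with one of its values in each cell gives
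$$|\langle\varphi,\psi\rangle|\le\|\varphi\|\Big(\max_{\text{cells}}|\text{average of }\psi|+\sigma^{1/4}\langle|\psi|\rangle\Big).\tag{9}$$
The cell averages of $\xi$ are $O(L\sigma^{3/4})$, and $\langle|\xi|\rangle\le C$ because $|\xi|\le\xi+C$. This proves the bound for $\xi$.

For a cell $\mathcal I$, the martingale $r\sum_{\mathcal I}M$ has unit jumps, at total rate at most $CL\gamma\kappa(1+t)$ as long as (8) holds. We use Freedman's inequality [14]: a martingale started at zero, with jumps of size at most one, reaches absolute value $\ell$ while its predictable variation is at most $V$ with probability at most $2e^{-\ell^2/(2V+2\ell)}$. Applying it at the times $2^j\sigma$ shows that w.o.p. all cell averages of $M(t)$ are bounded by
$$CL\sigma\gamma^{-1/2}\sqrt{(t+\sigma)(1+t)}\le CL\sigma^{1/4}(t+\sigma).$$
The cell averages of $|b|$ are at most $CrL^2H^2\le\sigma$. By (5), those of $Y$ are $O(L\sigma^{1/4}(t+\sigma))$.

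Finally, $Y=v-v(0)-(I+J)(w-w_0)$ and $\langle|\dot w|\rangle\le6$, so $\langle|Y|\rangle\le CL(t+\sigma)$. Now apply (9). ∎

By Lemma 3, w.o.p. $r\max_xm_x\le CLHr\kappa=o(r^{\varepsilon/2})$ up to time $H$. The payoff difference (1) then has the sign of $\kappa-m_x$, and absolute value at least $r^{\varepsilon/2-1}/4$. Each Fermi update therefore differs from the threshold update with probability at most $\exp(-\alpha r^{\varepsilon/2-1}/4)$. There are $NH$ updates on average, so the two processes can be coupled to agree up to time $H$ w.o.p.

**Step 4: Compute the energy balance.**

Put $K=J+J^2$. Define the energy and the dissipation by
$$E(w)=\tfrac12\langle w,Kw\rangle-\langle w\rangle,\qquad \mathcal D=\langle y_-,Jw\rangle+\langle y_+,w\rangle\ge0.$$
The well-mixed state has $E(1/2)=-1/4$.

**Lemma 4.** *W.o.p., for all $t\le H$,*
$$E(w(t))+\int_0^t\mathcal D\,dt'=E(w_0)+o(1).\tag{10}$$
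*Moreover,*
$$\langle w,Kw\rangle\ge\tfrac32\langle w\rangle^2-\frac3\kappa,\qquad E(w)\ge-\tfrac13+\tfrac34\big(\langle w\rangle-\tfrac23\big)^2-\frac2\kappa.\tag{11}$$

*Proof.* We have $Kw-1=y-JZ$. Where $y<0$, we have $\dot w=Jw+Z$, and where $y>0$, we have $\dot w=-w$. Hence
$$\dot E=-\mathcal D-\langle Z,\,y_-+J\dot w\rangle.\tag{12}$$
By Lemma 3, the last term is at most $\omega(1+t)^2$ in absolute value. This gives (10).

The matrix $zJ+I$ dominates entrywise the kernel $(1-|x-x'|/(n+1))_+$. This kernel has row sums $n+1$. It is positive semidefinite, being a multiple of the autocorrelation of an arc. Thus
$$z\langle w,Jw\rangle+\langle w,w\rangle\ge(n+1)\langle w\rangle^2.$$
Also $\langle w,w\rangle\le3/r$ and $\langle w,J^2w\rangle=\langle Jw,Jw\rangle\ge\langle w\rangle^2$. Together these give (11). ∎

## 4. Evolutionary outcomes on regular networks

### 4.1. Departure from the well-mixed state

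**Proposition 5.** *There is an absolute constant $c_0>0$ such that, on the ring and from the equilibrium start,*
$$\mathbb E\,E(w(t))\le-\tfrac14-c_0\min(t,1)^2+o(1)\qquad(t\le H).$$

The proof compares two effects. The initial neighbor counts are too rough to be smoothed quickly, so an energy of order at least $\sigma^2\log(1/\delta)$ is dissipated by time $\sigma/\sqrt\delta$. The initial noise can account for only $O(\sigma^2\sqrt{\log(1/\delta)})$ of this. The surplus is then forced to grow quadratically in time.

*Proof.* By (10), it suffices to treat $t\le1$. Put
$$u=w-\tfrac12,\qquad Q=-\tfrac12\langle u,Ku\rangle-\langle u,J\xi\rangle,\qquad q=\mathbb EQ,\qquad\mu=\mathbb E\langle|y|\rangle.$$
Then $y=Ku+J\xi+JY$ and $E(w)=-\frac14-Q-\langle u,J\xi\rangle$. The last term is $o(1)$ w.o.p. Let $\delta$ be a small absolute constant, to be chosen below, and put $t_1=\sigma/\sqrt\delta$. Constants $C$ do not depend on $\delta$.

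*(i) A lower bound on dissipation.* By (12),
$$\dot Q=\mathcal D+\langle\xi,y_-\rangle+\langle Y,y_-+J\dot w\rangle.$$
Both $w$ and $Jw$ are at least $e^{-t}/2$. Lemma 3 therefore gives
$$q'\ge\tfrac12e^{-t}\mu-\omega(t+\sigma).\tag{13}$$

For $\sigma\le t\le t_1$, let $\lambda=(\sigma/24t)^2$ and $k=\lceil\lambda z\rceil$. The difference $z[(J\psi)_{x+k}-(J\psi)_x]$ is a signed sum of $2k+2$ distinct entries of $\psi$. Hence $(J\xi)_{x+k}-(J\xi)_x$ has variance $(2+o(1))\lambda\sigma^2$. Since $kr\to\infty$, the central limit theorem shows that its mean absolute value is $(2/\sqrt\pi+o(1))\sigma\sqrt\lambda\ge\sigma\sqrt\lambda$.

Now $y=J\xi+J(v(t)-v(0))$, and $\mathbb EG_x(t)\le4t$ in (7). By translation invariance,
$$2\mu(t)\ge\mathbb E|y_{x+k}-y_x|\ge\sigma\sqrt\lambda-12\lambda t=\frac{\sigma^2}{48t}\qquad(\sigma\le t\le t_1).\tag{14}$$
The same decomposition, together with $\operatorname{Var}G_x(t)\le4t/r$, gives
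$$\mathbb Ey_x^2\le C(t+\sigma)^2\qquad(t\le 1).\tag{15}$$

*(ii) Splitting the initial noise.* The eigenvalues of $J$ other than $1$ have the form
$$\frac1z\Big(\frac{\sin((z+1)\vartheta/2)}{\sin(\vartheta/2)}-1\Big),\qquad0<\vartheta\le\pi.$$
If the sine in the numerator is negative, then $\sin(\vartheta/2)\ge2/(z+1)$. So all eigenvalues are at least $-2/3$, and $B=(I+J)^{-1}$ has $\ell^2$ operator norm at most $3$.

Let $A$ be the average of the shifts by $1,\dots,j$, where $j=\lfloor\delta z\rfloor$. The matrices $A$, $B$ and $J$ commute. Put
$$g=BA\xi,\qquad h=(I-A)J\xi,\qquad\text{so that}\quad J\xi=Kg+h.$$
The variance calculation in (i) gives $\mathbb E|h_x|\le2\sigma\sqrt\delta$. Lemma 3 gives $\|h\|\le CL\sigma$ w.o.p.

The rows of $BA$ have $\ell^2$ norm at most $3/\sqrt j$. Since $BA=A-JBA$, its entries are at most $4/j$ in absolute value. Thus $g_x\sqrt\delta/\sigma$ is a sum of independent centered terms, each uniformly $o(1)$, with total variance at most $10$. Set
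$$\Lambda=10\sqrt{\log(1/\delta)},\qquad s=\Lambda\sigma/\sqrt\delta.$$
The Bernstein and Cauchy–Schwarz inequalities give, for small $r$,
$$\mathbb E\big[g_x^2\,\mathbf 1_{\{|g_x|>s\}}\big]\le C\sigma^2\delta^{-1}e^{-\Lambda^2/42}\le C\sigma^2\delta.\tag{16}$$
Bernstein's inequality also gives $\|Jg\|\le C\max|g|\le CL\sigma/\sqrt\delta$ w.o.p.

Finally, $JBA=JA-J(BA)J$. The rows of $J$ have $\ell^2$ norm $z^{-1/2}$, so the diagonal entries of $JBA$ are at most $4/z$. Hence
$$\mathbb E\langle J\xi,g\rangle\le4\sigma^2.\tag{17}$$

*(iii) An upper bound on $q$.* Substituting $Ku=y-J\xi-JY$ twice gives
$$2Q=-\langle u,y\rangle-\langle u,h\rangle-\langle y,g\rangle+\langle J\xi,g\rangle+\langle Y,Ju+Jg\rangle.\tag{18}$$
By (3), $Jw\le\frac12+3t$. Using (6) and $w\ge e^{-t}/2$, we obtain
$$-\frac t2\le u\le\frac t2(1+3t)+\int_0^tZ\,dt',\qquad |u|\le u+t\le3t+\int_0^tZ\,dt'.$$
We now apply Lemma 3 with the test functions $y_-(t)$, $|h|$ and $Ju+Jg$, noting that $\|Ju\|\le CLt$. W.o.p.,
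$$\begin{aligned}
-\langle u,y\rangle&\le\tfrac t2(1+3t)\langle|y|\rangle+\omega(t+\sigma)^2,\\
|\langle u,h\rangle|&\le3t\langle|h|\rangle+\omega(t+\sigma)^2,\\
|\langle Y,Ju+Jg\rangle|&\le\omega(t+\sigma)^2.
\end{aligned}$$
By (15) and (16), we also have $\mathbb E|\langle y,g\rangle|\le s\mu+C\sigma\sqrt\delta\,(t+\sigma)$.

Put $\tau=t+2s$, so that $t+\sigma\le\tau$ and $\sigma^2\le\sigma\sqrt\delta\,\tau$. Inserting these bounds and (17) into (18) yields
$$2q\le\tfrac12e^{3t}\tau\mu+C\sigma\sqrt\delta\,\tau+C\omega\tau^2.\tag{19}$$

*(iv) Quadratic growth.* Let $\tilde q=q+\omega\tau^2$. By (13), $\tilde q'\ge\frac12e^{-t}\mu$, and so $\tilde q\ge0$. By (19), there is an absolute constant $C_1$ such that
$$2\tilde q\le e^{4t}\tau\tilde q'+C_1\sigma\sqrt\delta\,\tau+C_1\omega\tau^2.$$
Since $1-e^{-4t}\le4\tau$, the ratio $F=\tilde q/\tau^2$ satisfies
$$F'\ge-8F-\frac{C_1\sigma\sqrt\delta}{\tau^2}-\frac{C_1\omega}\tau.$$
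At time $t_1$ we have $\tau=(1+2\Lambda)\sigma/\sqrt\delta$. Integrating, and using $\omega\log(1/\sigma)\to0$, gives
$$e^8F(t)\ge F(t_1)-\frac{e^8C_1\delta}{1+2\Lambda}-o(1)\qquad(t_1\le t\le1).$$

On the other hand, (14) gives $\tilde q(t_1)\ge c_1\sigma^2\log(1/\delta)$ with $c_1=1/(384e)$. Therefore
$$F(t_1)\ge\frac{c_1\delta\log(1/\delta)}{(1+2\Lambda)^2}.$$
Because $\Lambda=10\sqrt{\log(1/\delta)}$, we can fix $\delta$ so small that $c_1\log(1/\delta)\ge2e^8C_1(1+2\Lambda)$. Then $F\ge c_0$ on $[t_1,1]$ for an absolute constant $c_0>0$. Hence $q(t)\ge c_0t^2-o(1)$ on this interval. The same bound holds on $[0,t_1]$, since $\tilde q\ge0$ and $t_1\to0$. ∎

### 4.2. Frequencies of defectors on ring networks

*Proof of Theorem 1(a).* By Lemma 3, w.o.p.
$$-\tfrac14-E(w)=-\tfrac12\langle u,y\rangle+o(1)\le\tfrac12\langle|y|,w\rangle+\tfrac14\langle|y|\rangle+o(1).$$
Since $w\le v-Z$, we also have $\langle|y|,w\rangle\le\langle|y|,v\rangle+o(1)$. Now $\Delta=\mathbb E\langle|y|,\max(1,v)\rangle$, so Proposition 5 gives the claim. ∎

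*Proof of Theorem 1(b).* Let $\mathcal B=\{t\in[1,H]:t\,\mathbb E\mathcal D(t)>\theta\}$. Lemma 4 gives $\int_0^H\mathbb E\mathcal D\,dt\le\frac1{12}+o(1)$, so $\int_{\mathcal B}dt/t\le1/\theta$.

By Lemma 3, w.o.p.
$$\langle v\rangle=2\langle w\rangle+o(1),\qquad\langle w,Kw\rangle-\langle w\rangle=\langle y,w\rangle+o(1).\tag{20}$$
We have $\langle y,w\rangle\le\mathcal D$, and $\frac32p^2-p\ge p-\frac23$ for every real $p$. Thus (11) and (20) give $\langle v\rangle\le\frac43+2\mathcal D+o(1)$. This proves the upper bound.

For the lower bound, (20) gives
$$\langle v\rangle=-4E(w)+2\langle y,w\rangle+o(1)\ge-4E(w)-2\langle y_-,w\rangle-o(1).\tag{21}$$
To bound $\langle y_-,w\rangle$, let $X=\{x:(Jw)_x\le\sqrt\theta\}$. Partition the ring into at most $4N/z$ cliques. On a clique that meets $X$, the sum of $w$ is at most $z\sqrt\theta+1/r$. Since $y_-\le1$, the set $X$ contributes at most $4\sqrt\theta+o(1)$.

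For $t\ge1$, (6) gives $w\le4t+\int_0^tZ\,dt'$. Applying Lemma 3 to the test function $y_-Jw$, we see that the complement of $X$ contributes at most
$$\theta^{-1/2}\langle y_-Jw,\,w\rangle\le\theta^{-1/2}\big(4t\mathcal D+\omega(1+t)^4\big).$$
Hence $\mathbb E\langle y_-,w\rangle\le8\sqrt\theta+o(1)$ for $t\in[1,H]\setminus\mathcal B$. By (21) and Proposition 5,
$$f(t)\ge1+4c_0-16\sqrt\theta-o(1).$$
It suffices to take $c=\min\{c_0,(c_0/8)^2\}$. ∎

*Proof of Theorem 1(c).* Fix a small $\zeta>0$ and suppose $N\ge z/\zeta$. Place on the ring as many stripes of $\lceil\zeta n\rceil$ consecutive nodes as possible, with at least $n$ nodes between successive stripes. Let $w_0$ vanish off the stripes and be constant on each stripe, with sum $z/3$ there. Use the initial distribution of Step 2.

Then $\langle w_0\rangle=\frac23-O(\zeta)$. Distinct stripes are not adjacent, and each node is adjacent to at most two of them. So $Jw_0\le\frac13$ on the stripes and $Jw_0\le\frac23$ everywhere. It follows that $\langle w_0,Kw_0\rangle\le\langle w_0\rangle$, and hence $E(w_0)\le-\frac13+O(\zeta)$.

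By Lemma 4, w.o.p. $\langle w(t)\rangle=\frac23+O(\sqrt\zeta)+o(1)$ for all $t\le H$. The first identity in (20) holds for this start too, and gives the claim for small $\zeta$. ∎

### 4.3. Frequencies of defectors on random regular networks

*Proof of Theorem 2.* Fix a small $\theta>0$. Consider a fixed set of $pN$ defectors with $r/2\le p\le2r$, and a fixed set $U$ of $\ell=\lceil\theta^2rN\rceil$ nodes.

Pair the half-edges of $U$ one at a time. At most $2z\ell$ half-edges are used. Each step therefore lands at a defector with conditional probability $p+O(\theta^2r)$, and in $U$ with conditional probability $O(\theta^2r)$. If $j$ steps land in $U$, there are $z\ell-j$ steps in all, and $\sum_Um_x$ differs by at most $j$ from the number of steps that land at defectors. Chernoff bounds give
$$\Big|\sum_{x\in U}m_x-pz\ell\Big|\le\theta\kappa\ell$$
except with probability $Ce^{-c_\theta\kappa\ell}$, for some $c_\theta>0$.

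There are $e^{O(rN\log(1/r))}$ choices of the two sets, and $\kappa\gg\log(1/r)$. So w.o.p., for every such set of defectors, fewer than $2\ell$ nodes satisfy $|m_x-pz|>\theta\kappa$. Call these nodes atypical.

There are then at least $(pN-2\ell)(z-3\kappa)\ge rNz/3$ cooperator–defector edges. Only a fraction $O(\theta^2)$ of them have an atypical endpoint. The two Fermi probabilities on an edge sum to one, so each of these edges produces a change of strategy at rate $1/z$.

Suppose $p\ge(1+2\theta)r$. By (1), on an edge with no atypical endpoint, this change removes a defector with probability $1-o(1)$. The next change in the network therefore lowers $p$ with probability at least $2/3$. In the same way, it raises $p$ with probability at least $2/3$ if $p\le(1-2\theta)r$.

Initially $|p/r-1|\le\theta$ w.o.p. By the gambler's ruin estimate, each attempt to move from $|p/r-1|=2\theta$ to $3\theta$ succeeds with probability $O(2^{-\theta rN})$. The expected number of attempts is at most $NH$, and $rN\ge r^{-\varepsilon}$. Thus w.o.p. $|p/r-1|\le3\theta$ up to time $H$. Since $\theta$ is arbitrary, the theorem follows. ∎

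## 5. Discussion and Conclusion

In this paper, we have shown that many neighbors of both types do not suffice to make the SG well mixed. Under (2), a ring and a random regular network with the same degree and the same equilibrium start develop different numbers of defectors at leading order. The energy explains why. On the ring, the well-mixed state has energy $-1/4$, while narrow stripes of active defectors placed just out of each other's reach have energy close to $-1/3$. A player in a stripe meets only its own stripe, whereas a player between stripes meets two. Reproduction is thus regulated by a neighbor count below the population average. This is the clustering mechanism described in [5], here derived from imitation and with a sharp limit on its strength.

The results have limits. The constant $c$ given by the proof is extremely small, and we do not know which value up to $4/3$ the equilibrium start selects. We have not treated other uniform initial frequencies or times beyond $H$, so the theorems do not describe the quasi-stationary state. They also leave open the limit $z\to\infty$ at fixed $r$. Once $zr^2$ is large, the term $rm_{x'}$ in (1) affects which cooperators a defector converts, and the threshold description of Step 1 no longer applies. Finding an energy for that regime is the natural next step.
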